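# INPUT-CONVEX AND SEMIDEFINITE AUCTIONS CAN NEED SIZE $\exp(m^{\Omega(1)})$ TO BEAT A POSTED PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Affine Maximizers (NAMs) replace an auction's finite menu by a convex program, with the aim of avoiding the curse of dimensionality. We prove, without complexity assumptions, that the curse persists for correlated goods even when a nearly optimal auction is small. We give an explicit prior for one additive buyer and $m$ goods, with total value in $[1,H]$ for any $H\le\exp(m^{1/500})$. A NAM whose concave boost is an ordinary ReLU network of polynomial size earns $(1-o(1))(1+\ln H)$, almost the whole surplus. Every individually rational auction whose menu is a semidefinite program of size at most $\exp(m^{1/200})$ earns at most $1+o(1)$, while a single posted price earns $1$. The program may also contain that many arbitrary three-dimensional convex constraints, so the bound covers input convex networks of any depth and activation. The main tool shows that, after slight noise, every bounded positive semidefinite matrix function on the Boolean cube is extremely close to a sum of squares of sublinear degree.

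## 1 INTRODUCTION

An architecture for learning auctions should be truthful for every choice of parameters, and it should express high-revenue auctions with few parameters. Differentiable economics [9] usually secures truthfulness by letting each buyer optimize over a menu. RochetNet [9], lottery affine maximizers [7] and GemNet [24] list this menu explicitly, and the list may have to be exponentially long.

The Neural Affine Maximizer [2] describes the menu implicitly. Its boosting function is the negative of an Input Convex Neural Network (ICNN, [1]), and outcomes are found by convex optimization. A small network can then encode exponentially many options.

It remains to ask whether this removes the curse of dimensionality. Universal approximation gives no useful size bound. Counting arguments show that some priors admit no good auction with a short description [8], but no architecture could succeed on those. The relevant question is: *if a small, efficiently computable truthful auction earns high revenue, does a small convex network earn comparable revenue?*

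We show that the answer is no, and that it stays no if the network is replaced by a semidefinite program. In our prior, a buyer wants the graph of a random polynomial over a finite field. The top coefficient determines her total value, which lies in $[1,H]$. For $n\le m^{1/500}$ such buyers drawn independently, and $H\le\exp(m^{1/500})$, Theorem 4.1 gives the following revenues for individually rational auctions.

| Auction | Size | Revenue per buyer |
|---|---|---|
| A NAM with a concave boost computed by a ReLU network with signed weights | $\mathrm{poly}(m)$ | $(1-o(1))(1+\ln H)$ |
| Any auction with programmed menus, including finite menus, ICNN boosts and semidefinite boosts | $\le\exp(m^{1/200})$ | $\le 1+o(1)$ |

For one buyer, the ratio $1+\ln H$ is the largest possible. At the largest permitted $H$ it is about $m^{1/500}$.

The proof follows the plan of Lee, Raghavendra and Steurer [19], who approximate semidefinite factors by low-degree squares. Their degree grows polynomially with the inverse error, whereas we need errors exponentially small in a power of the dimension. We obtain these by smoothing the factor and differentiating its matrix square root (Theorem 4.5). The same tool gives a $2^{N^{\Omega(1)}}$ lower bound for semidefinite relaxations that approximate Max-3XOR on $N$ variables (Corollary 5.1). Appendix A discusses earlier work.

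## 2 PRELIMINARY

**Auction Model.** There are $n$ buyers and $m$ goods. An outcome lies in $\mathcal X=\{\boldsymbol x\in\mathbb R_+^{n\times m}:\sum_i x_{ig}\le1\text{ for all }g\}$. Buyer $i$ has a type $t_i\in\mathbb R^m_+$ and gets utility $\langle t_i,x_i\rangle-p_i$ when she pays $p_i$. An auction is *truthful* if honest reporting is a dominant strategy. It is *individually rational* (IR) if honest reporting always gives nonnegative utility. Revenue means expected total payment.

**Neural Affine Maximizers.** Given a continuous boost $\lambda:\mathcal X\to\mathbb R$, put $\mathrm{ASW}(\boldsymbol x;\boldsymbol t)=\sum_i\langle t_i,x_i\rangle+\lambda(\boldsymbol x)$. A NAM selects a maximizer $\boldsymbol x^*$ and charges
$$p_i=\max_{\boldsymbol x\in\mathcal X}\mathrm{ASW}(\boldsymbol x;\boldsymbol t[-i])-\mathrm{ASW}(\boldsymbol x^*;\boldsymbol t[-i]),\tag{1}$$
where $\boldsymbol t[-i]$ replaces $t_i$ by zero. Every NAM is truthful and IR [2, Proposition 3.1]. In [2], $-\lambda$ is an ICNN: its activations are convex and nondecreasing, and the weights leaving hidden neurons are nonnegative.

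**Fourier Analysis.** For a scalar or matrix function $f$ on $\{\pm1\}^N$, write $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(z)=\prod_{i\in S}z_i$. The noise operator is $T_wf=\sum_Sw^{|S|}\hat f(S)\chi_S$. For $w\in[0,1]$ it averages $f$ over independent bit flips of probability $(1-w)/2$. Under the uniform measure, set $\|f\|_p=(\mathbb E\|f\|_F^p)^{1/p}$ and $\langle f,g\rangle=\mathbb E\operatorname{tr}(f^\top g)$.

We use two forms of hypercontractivity for real functions [21, Chapter 9]:
$$\|f\|_p\le(p-1)^{\deg(f)/2}\|f\|_2\quad(p\ge2),\qquad \|T_\rho f\|_2\le\|f\|_{1+\rho^2}\quad(0\le\rho\le1).\tag{2}$$
The second extends to matrices, because $\|T_\rho f\|_F\le T_\rho\|f\|_F$ pointwise.

A random word is *$k$-wise uniform* if any $k$ of its bits are independent and uniform. A matrix $M$ has *PSD rank* at most $D$ if $M(y,z)=\operatorname{tr}(A(y)B(z))$ for real positive semidefinite (PSD) matrices of order $D$.

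## 3 AUCTIONS WITH PROGRAMMED MENUS

This section defines the class of auctions to which the lower bound applies. All proofs are in Appendix B.

### 3.1 Definition

**Definition 3.1 (Programmed Menus).** A *program of size $s$* is a set
$$\mathcal C=\{w:\ \Lambda_0(w)\succeq0,\ \ \Lambda_a(w)\in K_a\text{ for }a=1,\dots,s\}$$
in a finite-dimensional space. Here $\Lambda_0$ is an affine map to symmetric $s\times s$ matrices, each other $\Lambda_a$ is an affine map to $\mathbb R^3$, and each $K_a\subseteq\mathbb R^3$ is convex.

An auction has *programmed menus of size $s$* if the following holds for each buyer $i$ and each $\boldsymbol t_{-i}$. There are a program $\mathcal C$ of size $s$ and affine maps $x:\mathcal C\to[0,1]^m$ and $p:\mathcal C\to\mathbb R$. For every report $t_i$, her allocation and payment are $(x(w),p(w))$ for some maximizer $w\in\mathcal C$ of $\langle t_i,x(w)\rangle-p(w)$.

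The coefficients may be arbitrary reals, and the program may depend arbitrarily on the other bids. Linear, second-order cone, semidefinite, exponential cone and power cone constraints are all allowed.

### 3.2 Connection with Existing Architectures

**Proposition 3.2.** *The following auctions have programmed menus of size $O(s+nm)$:*

*(a) auctions in which each buyer receives a best option from a list of $s$ allocation–price pairs determined by the other bids, including weighted affine maximizers with $s$ outcomes;*

*(b) NAMs with $\lambda(\boldsymbol x)=\max\{y:(\boldsymbol x,y,z)\in\mathcal C\text{ for some }z\}$, where $\mathcal C$ is a program of size $s$;*

*(c) NAMs in which $-\lambda$ is an ICNN with $s$ neurons.*

## 4 THE REVENUE SEPARATION

We first state the result. We then construct the good auction and bound the revenue of programmed menus.

### 4.1 The Prior

Let $q=2^\ell$ with $\ell$ divisible by $200$. The goods are the $m=q^2$ points of $\mathbb F_q^2$. Set
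$$k=q^{0.96},\qquad L=q^{0.005},\qquad \tau=q^{-0.01},\qquad\delta=q^{-0.005}.$$
Fix distinct $c_1,\dots,c_L\in\mathbb F_q$. A polynomial $f$ of degree at most $k$ has *level* $r$ if its coefficient of $X^k$ is $c_r$. Its graph $\Gamma_f=\{(\alpha,f(\alpha)):\alpha\in\mathbb F_q\}$ is a bundle of $q$ goods.

Given $H\ge1$, round $1+(\ln H)/L$ down to a multiple $\beta$ of $1/m$. Put $v_r=\beta^{r-1}\in[1,H]$. A type from the prior $\mathcal F_{q,H}$ is drawn as follows.

1. Draw a level in $[L]$ with $\Pr[\text{level}\ge r]=1/v_r$.
2. Draw a uniformly random polynomial $f$ of that level $r$.
3. Value each good in $\Gamma_f$ at $v_r/q$, and all other goods at zero.

When $\ln H=o(L)$, the expected total value is
$$1+(L-1)(1-1/\beta)=(1-o(1))(1+\ln H).\tag{3}$$

**Theorem 4.1 (Main Theorem).** *Let $1\le H\le\exp(m^{1/500})$, and let $n\le m^{1/500}$ buyers have independent types from $\mathcal F_{q,H}$. The following hold as $q\to\infty$, uniformly in $n$ and $H$.*

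*(a) Some NAM has revenue $(1-o(1))\,n(1+\ln H)$. Its boost is concave and is computed exactly on $\mathcal X$ by a ReLU network of size $\mathrm{poly}(m)$. Its outcomes and payments can be computed exactly from rational bids in polynomial time.*

*(b) Every IR auction with programmed menus of size at most $\exp(m^{1/200})$ has revenue at most $(1+o(1))\,n$.*

**Remark 4.2 (Tightness).** *With one buyer from $\mathcal F_{q,H}$, selling all goods together at price $1$ earns $1$. Moreover, take any one-buyer prior with total value $v\in[1,H]$, and let $R\ge1$ be the revenue of the best bundle price. Then $\mathbb Ev=1+\int_1^H\Pr[v>z]\,dz\le R(1+\ln H)$. So no such prior gives a ratio above $1+\ln H$.*

### 4.2 A Small Neural Affine Maximizer

For $x\in[0,1]^m$, write $x(\Gamma)=\sum_{g\in\Gamma}x_g$ and define
$$P(x)=\max\Big\{0,\ \ H(\|x\|_1-q),\ \ \max_{r\in[L]}\ \max_{f\text{ of level }r}(1-\delta)v_r\Big(\frac{x(\Gamma_f)}q-\tau\Big)\Big\}.\tag{4}$$
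This function is convex. Up to small discounts, it charges the largest value that any type has for $x$. It has exponentially many pieces, but a Reed–Solomon list decoder finds those that matter at a given point.

**Proposition 4.3.** *Under the assumptions of Theorem 4.1, the boost $\lambda(\boldsymbol x)=-\sum_iP(x_i)$ has all the properties in part (a).*

### 4.3 Bounding the Revenue of Programmed Menus

If adjacent levels wanted the same bundles, the seller would face a one-dimensional problem with optimal revenue $1$. In fact their bundles are almost disjoint. We construct a *signed* coupling under which they look almost equal, and show that small programs must nearly satisfy the incentive constraints averaged under it.

Throughout, $N$ is sufficiently large and
$$\kappa=N^{0.01},\quad j=\lceil N^{0.03}\rceil,\quad\Delta=\lfloor N^{0.94}\rfloor,\quad\rho=\int_0^1\tanh(\kappa\omega/2)\,d\omega,\quad\gamma=2^{-j/\kappa}.\tag{5}$$
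Since $\kappa(1-\rho)\to2\ln2$, we have $1/\kappa\le1-\rho\le2/\kappa$. Also $\gamma\le2^{-N^{0.02}}$.

**Step 1: Differentiating a Square Root.** For $u\in[-1,1]^N$, let $\nu_u$ be the product measure on $\{\pm1\}^N$ in which bit $i$ equals $y_i$ with probability $1/(1+e^{-\kappa u_iy_i})$. Write $\partial_S=\prod_{i\in S}\partial/\partial u_i$.

**Lemma 4.4.** *Let $G$ map $\{\pm1\}^N$ to symmetric $D\times D$ matrices with $2^{-j}I\preceq G\preceq I$. Put $F(u)=\mathbb E_{y\sim\nu_u}G(y)$. For every $u$,*
$$\sum_{|S|=j}\|\partial_SF^{1/2}(u)\|_F^2\le D\,\Theta^j,\qquad\text{where }\Theta=12\kappa^2j^{3/2}\sqrt N.$$

Bounding each derivative separately would give $N$ in place of $\sqrt N$. This saving is what makes the degree in the next step sublinear.

**Step 2: Noise Produces Low-Degree Squares.**

**Theorem 4.5.** *Let $G$ map $\{\pm1\}^N$ to symmetric $D\times D$ matrices with $0\preceq G\preceq I$. There is a random symmetric matrix polynomial $V_\omega$ of degree at most $\Delta$ such that*
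$$\|T_\rho G-\mathbb E_\omega V_\omega^2\|_2\le16D^22^{-j}\qquad\text{and}\qquad\mathbb E_\omega\|V_\omega\|_2^2\le16D^2.$$

**Step 3: The Signed Coupling.** Let $Y,Z\in\{\pm1\}^N$ be independent words, each $4\Delta$-wise uniform. For a matrix $M$ indexed by their supports, define
$$\widetilde{\mathbb E}M=\mathbb E\Big[M(Y,Z)\sum_{|S|\le2\Delta}\rho^{3|S|}\chi_S(Y)\chi_S(Z)\Big].\tag{6}$$
Truncating a density in this way is the idea behind pseudo-calibration [3].

**Proposition 4.6.** *Functions of $Y$ alone or of $Z$ alone have their usual expectations under $\widetilde{\mathbb E}$. If $M$ has entries in $[0,1]$, then:*

*(a) if $M(y,z)$ depends on $z$ only through a fixed set of $\ell\le2\Delta$ bits, then $\widetilde{\mathbb E}M\ge\mathbb EM(Y,Y)-3\ell/\kappa$;*

*(b) if $M$ has PSD rank at most $D$, then $\widetilde{\mathbb E}M\ge-32D^4\gamma$;*

*(c) if $M$ has rank at most $4$, then $\widetilde{\mathbb E}M\ge-40\gamma^{1/5}$.*

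**Step 4: Factoring the Incentive Constraints.** Fix a buyer and the other bids. Let $\mathrm{Loss}(t',t)$ be the utility that type $t$ loses by reporting $t'$. The following lemma adapts the slack factorizations of [26, 12].

**Lemma 4.7.** *For a programmed menu of size $s$, the matrix $\mathrm{Loss}$ is the sum of one matrix of PSD rank at most $s$ and $s$ nonnegative matrices of rank at most $4$.*

By Proposition 4.6, $\widetilde{\mathbb E}\,\mathrm{Loss}$ is therefore almost nonnegative for each pair of adjacent levels. These are the one-dimensional incentive constraints up to a small error. Summing them proves Theorem 4.1(b).

## 5 A CONSEQUENCE FOR SEMIDEFINITE RELAXATIONS

For a 3XOR instance $\mathcal I$ on $N$ variables, let $\mathrm{val}_{\mathcal I}(z)$ be the fraction of equations satisfied by $z$.

**Corollary 5.1.** *Fix $0<\varepsilon<1/4$. Consider the matrix $1-\varepsilon-\mathrm{val}_{\mathcal I}(z)$, indexed by assignments $z$ and by instances $\mathcal I$ with optimum at most $1/2+\varepsilon$. Its PSD rank is $2^{\Omega(N^{0.03})}$.*

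In the model of [19], this rank governs the size of semidefinite relaxations that certify an upper bound of $1-\varepsilon$ on all those instances. For constant-factor approximation of constraint satisfaction, the strongest earlier semidefinite bound known to us is $N^{\Omega(\log N/\log\log N)}$ [19]. Bounds of the form $2^{N^{\Omega(1)}}$ were proved for linear programs in [18].

## 6 CONCLUSIONS AND DISCUSSIONS

On our prior, a small concave boost extracts almost all the surplus. Requiring that concavity be expressed through a small input convex network or semidefinite program reduces the revenue per buyer to that of a posted price. Greater depth, other convex activations and second-order cone layers [20] do not repair this.

The result has three limitations. The prior is algebraic and strongly correlated across goods, so it says nothing against the experiments in [2]. The exponents are not optimized, and the bounds are asymptotic. Finally, Definition 3.1 does not cover every efficient method of convex optimization. Our good auction uses a decoder as a separation oracle, and it is open whether some trainable family can make similar use of one.

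## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix B contains the proofs and states the published results they use.

# APPENDIX

## A FURTHER RELATED WORKS

**Complexity of Auctions.** Placing nearly disjoint demands at different scales is a device from Briest et al. [5] and Hart and Nisan [16]. The closest result to Theorem 4.1 is that of Dughmi, Han and Nisan [8]. For every description language, they find a unit-demand prior on which all auctions with short descriptions earn an $O(1/\log H)$ fraction of the optimum. Their argument counts descriptions. Our prior is explicit, its nearly optimal auction is small and efficient, and our bound permits arbitrary real parameters.

**Convex Neural Networks.** Amos et al. [1] observed that inference in a ReLU ICNN is a linear program. Hertrich and Loho [17] use this to transfer extension complexity bounds to piecewise linear ICNNs. For example, approximating maximum weight matching on $d$ vertices within $1+\varepsilon$ needs size $2^{\Omega(\min\{d,1/\varepsilon\})}$. Black et al. [4] show that a difference of two linear programs can be exponentially smaller than a single one. These results concern a prescribed function. A revenue bound must exclude every profitable boost, including those far from (4).

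**Semidefinite Lower Bounds.** The use of low-degree squares, and the random restriction in Appendix B.8, come from [19]. The rescaling in Appendix B.5 is a version of that in [6]. Ghazi and Lee [11] prove decoding lower bounds for particular hierarchies of relaxations. The $L^4$ approximation in Appendix B.4 combines a case of Weissler's complex hypercontractivity [25] with the conformal mapping method used in [10].

## B OMITTED PROOFS

### B.1 Proof of Proposition 3.2

(a) Let $\mathcal C$ be the simplex of distributions over the list. Let $x$ and $p$ be the mean allocation and mean price. A best listed option is optimal over this simplex.

(b) Add the $(n+1)m$ inequalities defining $\mathcal X$. For $w=(\boldsymbol x,y,z)$, set $x(w)=x_i$ and
$$p(w)=\max_{\boldsymbol x'\in\mathcal X}\mathrm{ASW}(\boldsymbol x';\boldsymbol t[-i])-\sum_{i'\ne i}\langle t_{i'},x_{i'}\rangle-y.$$
Up to a constant, buyer $i$'s objective is $\sum_{i'}\langle t_{i'},x_{i'}\rangle+y$. It is maximized at $\boldsymbol x=\boldsymbol x^*$ and $y=\lambda(\boldsymbol x^*)$, where $p(w)$ equals (1).

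(c) Introduce a variable $z_a$ for each neuron. Require $z_a\ge\sigma_a(h_a)$, where $\sigma_a$ is its activation and $h_a$ is its pre-activation, an affine function of $(\boldsymbol x,z)$. This is a convex constraint in two dimensions. Also require $y$ to be at most the negative of the output. By induction over the layers, every feasible $z_a$ is at least the neuron's true value, and the true values are feasible. Hence the largest feasible $y$ is $\lambda(\boldsymbol x)$, and (b) applies. ∎

### B.2 Proof of Proposition 4.3

**Revenue.** Suppose the buyers' polynomials are distinct, and let $W$ be the sum of their total values. Two distinct graphs share at most $k\le\tau q$ goods. Let $x_i^\circ$ give buyer $i$ those goods of her graph that nobody else wants. In (4), only her own polynomial can contribute a positive term, so $P(x_i^\circ)\le(1-\delta)\langle t_i,x^\circ_i\rangle$. Thus
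$$\mathrm{ASW}(\boldsymbol x^*;\boldsymbol t)\ge\delta(1-n\tau)W.$$
Her own term in (4) also gives
$$P(x_i^*)\ge(1-\delta)\langle t_i,x_i^*\rangle-\tau\|t_i\|_1.$$
Together these imply $\sum_i\langle t_i,x_i^*\rangle\ge(1-n\tau-\tau/\delta)W$.

Replacing $x_i^*$ by zero in the maximum in (1) shows that $p_i\ge P(x_i^*)$. The total payment is therefore at least
$$\big((1-\delta)(1-n\tau-\tau/\delta)-\tau\big)W=(1-o(1))W.$$
Two polynomials coincide with probability at most $n^2q^{-k}=o(1/H)$. Payments are nonnegative and $W\le nH$, so (3) gives the revenue claim.

**The decoder.** Given $b$ distinct points in $\mathbb F_q^2$, the algorithm of [15] lists all polynomials of degree at most $k$ through more than $\sqrt{kb}$ of them, in time $\mathrm{poly}(q)$. For large $q$ we have $(\tau q/2)^2>k\cdot8q/\tau$.

Hence there is a polynomial-size Boolean circuit with the following behavior. Its input $z$ is the indicator of a set $Z$ of goods. Its outputs are vectors $y^{a,r}(z)\in\{0,1\}^m$, each either zero or the indicator of a graph of level $r$. If $|Z|\le8q/\tau$, the outputs include every graph of every level that has at least $\tau q/2$ points in $Z$.

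**The network.** Replace AND by $\min$ and NOT by $z\mapsto1-z$. Each output coordinate becomes a ReLU network on $[0,1]^m$ that is $1$-Lipschitz in the supremum norm. Define
$$Q(x,z)=\max_{a,r}\,(1-\delta)v_r\Big(\frac1q\sum_g\min\{x_g,y_g^{a,r}(z)\}-\tau\Big)-Hm\sum_g\min\{z_g,1-z_g\}.$$
If $z^*$ is a Boolean vector nearest to $z$, the Lipschitz bound gives $Q(x,z)\le Q(x,z^*)\le P(x)$.

Divide $[\tau/4,\tau/2]$ into $m+1$ equal intervals. Let $z^h_g(x)$ be zero when $x_g$ is below interval $h$, one when it is above, and linear in between. We claim that
$$P(x)=\max\{0,\ H(\|x\|_1-q),\ \max_hQ(x,z^h(x))\}.\tag{7}$$
The right side is at most $P(x)$. If $\|x\|_1\ge q+1$, both sides equal $H(\|x\|_1-q)$.

Otherwise, choose an interval $h$ whose interior contains no coordinate of $x$. Then $z^h(x)$ is the indicator of a set $Z$ with $|Z|\le8q/\tau$, and coordinates outside $Z$ are at most $\tau/2$. Every graph with $x(\Gamma_f)>\tau q$ therefore has at least $\tau q/2$ points in $Z$ and is listed. This proves (7), which describes a ReLU network of polynomial size.

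**Running time.** The pieces of (4) have rational coefficients of polynomial length. The decoder finds a maximizing piece at any rational $x$. This is a polynomial-time separation oracle for each of the $n+1$ linear programs defining the auction. The equivalence of separation and optimization for rational polyhedra [14, Theorem 6.4.9] then gives exact solutions in polynomial time. ∎

### B.3 Proof of Lemma 4.4

Fix $u$. The functions $\psi_i(y)=\partial_i\log\nu_u(y)$ depend only on $y_i$, have mean zero under $\nu_u$, and satisfy $|\psi_i|\le\kappa$. Put $\bar G(y)=F^{-1/2}G(y)F^{-1/2}$. Then $\mathbb E\bar G=I$ and $0\preceq\bar G\preceq2^jI$. Define the symmetric matrices
$$L_S=F^{-1/2}(\partial_SF)F^{-1/2}=\mathbb E\Big[\bar G(y)\prod_{i\in S}\psi_i(y)\Big].$$

**Step (a): a tensor bound.** Let $\Phi_d(X)=\sum_{|S|=d}L_SXL_S$. We claim that, for $d\ge1$,
$$\|\Phi_d(X)\|_F\le\Xi^d\|X\|_F,\qquad\text{where }\Xi=3\kappa^2\sqrt{jN}.\tag{8}$$
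The map $\Phi_d$ is represented by the symmetric matrix
$$\sum_{|S|=d}L_S\otimes L_S=\mathbb E\big[(\bar G(y)\otimes\bar G(y'))\,e_d(\xi)\big].$$
Here $y,y'\sim\nu_u$ are independent, $\xi_i=\psi_i(y)\psi_i(y')$, and $e_d$ is the elementary symmetric polynomial of degree $d$.

The $\xi_i$ are independent, have mean zero, and lie in $[-\kappa^2,\kappa^2]$. Since $|e_d|^{2j}$ is convex in each coordinate, replacing them by uniform signs times $\kappa^2$ cannot decrease its mean. By (2),
$$(\mathbb E|e_d(\xi)|^{2j})^{1/2j}\le\kappa^{2d}(2jN)^{d/2}.$$
For a unit vector $v$, the function $\mu=\langle v,(\bar G(y)\otimes\bar G(y'))v\rangle$ is a probability density bounded by $4^j$. Therefore
$$|\mathbb E[\mu\, e_d(\xi)]|\le(\mathbb E[\mu|e_d(\xi)|^{2j}])^{1/2j}\le2\kappa^{2d}(2jN)^{d/2}\le\Xi^d.$$
This proves (8).

**Step (b): the resolvent expansion.** We use the standard formula
$$F^{1/2}=\frac1\pi\int_0^\infty\big(I-b(F+bI)^{-1}\big)\,b^{-1/2}\,db.$$
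Set $J_b=F^{1/2}(F+bI)^{-1}$ and $C_b=F(F+bI)^{-1}$. Their operator norms are at most $(2^{-j}+b)^{-1}$ and $1$, respectively. Differentiating the inverse repeatedly gives, for $|S|=j$,
$$\partial_SF^{1/2}=\frac1\pi\int_0^\infty b^{1/2}J_bX_{S,b}J_b\,db,\qquad X_{S,b}=\sum(-1)^{h+1}L_{S_1}C_bL_{S_2}\cdots C_bL_{S_h}.$$
The sum ranges over the ordered partitions $(S_1,\dots,S_h)$ of $S$ into nonempty sets. There are at most $j^j$ of these. The bound on $J_b$ justifies differentiating under the integral.

Fix positive sizes $d_1+\dots+d_h=j$. Summing over all sets of these sizes, disjoint or not, we get
$$\sum\|L_{S_1}C_b\cdots C_bL_{S_h}\|_F^2=\operatorname{tr}\Phi_{d_1}\big(C_b\Phi_{d_2}(\cdots C_b\Phi_{d_h}(I)C_b\cdots)C_b\big)\le D\,\Xi^j.$$
The inequality uses (8), $\|I\|_F=\sqrt D$, and $\operatorname{tr}X\le\sqrt D\|X\|_F$.

There are at most $2^j$ sequences of sizes. By Cauchy–Schwarz over the partitions,
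$$\sum_{|S|=j}\|X_{S,b}\|_F^2\le D(2j\Xi)^j.$$
Finally, $\frac1\pi\int_0^\infty b^{1/2}(2^{-j}+b)^{-2}\,db=2^{j/2-1}$. Minkowski's inequality now bounds the sum in the lemma by $D(4j\Xi)^j=D\Theta^j$. ∎

### B.4 Proof of Theorem 4.5

Replace $G$ by $G'=(1-2^{-j})G+2^{-j}I$. This changes $T_\rho G$ by at most $\sqrt D\,2^{-j}$ in $L^2$. Let $F$ be the function that Lemma 4.4 associates with $G'$.

**Step (a): a random square root.** Draw $\omega$ uniformly from $[0,1]^N$ and put
$$R_\omega(z)=F(z_1\omega_1,\dots,z_N\omega_N)^{1/2}.$$
Bit $i$ has mean $\tanh(\kappa u_i/2)$ under $\nu_u$. By the choice of $\rho$, it follows that $\mathbb E_\omega R_\omega^2=T_\rho G'$. Also $0\preceq R_\omega\preceq I$.

Let $|S|=j$. The discrete derivative $\sum_{S'\supseteq S}\hat R_\omega(S')\chi_{S'\setminus S}(z)$ equals $2^{-j}$ times the integral of $\partial_SF^{1/2}$ over $\prod_{i\in S}[-\omega_i,\omega_i]$, with the other coordinates fixed at $z_i\omega_i$. Its norm is thus at most the average of $\|\partial_SF^{1/2}\|_F$ over $u_S\in[-1,1]^S$.

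The other coordinates $z_i\omega_i$ are also uniform on $[-1,1]$. Apply Jensen's inequality and Parseval's identity, and sum over $S$. With $u$ uniform on $[-1,1]^N$, we obtain
$$\mathbb E_\omega\sum_{S'}\binom{|S'|}j\|\hat R_\omega(S')\|_F^2\le\mathbb E_u\sum_{|S|=j}\|\partial_SF^{1/2}(u)\|_F^2\le D\Theta^j.\tag{9}$$

**Step (b): polynomial approximation in $L^4$.** Suppose $w\in\mathbb C$ satisfies $|1-w^2|\le2(1-|w|^2)$. For complex $a,b$ and a uniform sign $z$,
$$\mathbb E|a+wbz|^4=|a|^4+|w|^4|b|^4+4|w|^2|ab|^2+2\operatorname{Re}(w^2\bar a^2b^2).$$
By the condition on $w$, this is at most its value at $w=1$. Applying this to one coordinate at a time shows that $T_w$ is a contraction on scalar $L^4$.

On the open unit disc, let $\varphi(\zeta)=\tanh(\frac23\operatorname{artanh}\zeta)$. Each value has the form $w=\tanh(a+ib)$ with $a,b$ real and $|b|<\pi/6$. For such $w$,
$$\frac{1-|w|^2}{|1-w^2|}=\cos2b>\frac12.$$
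So for real $f$, the analytic function $T_{\varphi(\zeta)}f=\sum_df_d\zeta^d$ is bounded by $\|f\|_4$ in $L^4$. Cauchy's estimate gives $\|f_d\|_4\le\|f\|_4$. Each $f_d$ is real and depends linearly on $f$. It has degree at most $d$, because $\varphi(0)=0$.

Put $\sigma=N^{-0.9}$, $\theta=1-\varphi(1-\sigma)$ and $T=T_{1-\theta}$. The identity $\frac{1-\varphi}{1+\varphi}=\big(\frac{1-\zeta}{1+\zeta}\big)^{2/3}$ gives $0<\theta\le2N^{-0.6}$. Truncating the series at $\zeta=1-\sigma$ gives a polynomial $\Pi f$ of degree at most $\Delta$ with
$$\|Tf-\Pi f\|_4\le\sigma^{-1}e^{-\sigma\Delta}\|f\|_4\le4^{-j}\|f\|_4.\tag{10}$$
The last inequality holds because $\sigma\Delta\sim N^{0.04}$.

**Step (c): approximating the root.** In this step, norms also average over $\omega$. The binomial theorem gives
$$R=(\mathrm{Id}-T)^jR+TR',$$
where $R'$ is symmetric with entries bounded by $2^j$. Let $V=\Pi R'$, applied entrywise. By (10), $\|TR'-V\|_4\le D2^{-j}$.

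For every integer $d\ge0$,
$$(1-(1-\theta)^d)^{2j}\le(\theta d)^j\le(\theta j)^j\Big(1+\binom dj\Big).$$
So (9) gives $\|(\mathrm{Id}-T)^jR\|_2^2\le2D(\theta j\Theta)^j$. Pointwise, $(\mathrm{Id}-T)^jR$ has Frobenius norm at most $2^j\sqrt D$. Since $\theta j\Theta=O(N^{-0.005})$, we get
$$\|(\mathrm{Id}-T)^jR\|_4^4\le2D^2(4\theta j\Theta)^j\le2D^216^{-j}.$$
Hence $\|R-V\|_4\le3D2^{-j}$ and $\|V\|_4\le4D$. By Hölder's inequality,
$$\|R^2-V^2\|_2\le\|R-V\|_4(\|R\|_4+\|V\|_4)\le15D^22^{-j}.$$
Averaging over $\omega$ and adding the cost of replacing $G$ by $G'$ finishes the proof. ∎

### B.5 Proof of Proposition 4.6

The characters of degree at most $2\Delta$ are orthonormal under the law of $Y$ and under the law of $Z$. This gives the statement about functions of one word.

**Part (a).** Expand $M(y,\cdot)$ in characters of its $\ell$ bits. Orthonormality gives $\widetilde{\mathbb E}M=\mathbb E[(T_{\rho^3}M(Y,\cdot))(Y)]$. The noise changes one of these bits with probability at most $\ell(1-\rho^3)/2\le3\ell/\kappa$.

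**Part (b).** First suppose $M(y,z)=\operatorname{tr}(A(y)B(z))$ with $0\preceq A,B\preceq I$. Define a function on the whole cube by
$$a=\sum_{|S|\le2\Delta}\mathbb E[A(Y)\chi_S(Y)]\,\chi_S,$$
and define $b$ from $B$ and $Z$ in the same way. Bessel's inequality gives $\|a\|_2,\|b\|_2\le\sqrt D$. For every symmetric matrix polynomial $V$ of degree at most $\Delta$,
$$\langle a,V^2\rangle=\mathbb E\operatorname{tr}(A(Y)V(Y)^2)\ge0.$$

Split $T_\rho a=a^+-a^-$ and $T_\rho b=b^+-b^-$ pointwise into positive and negative spectral parts. Apply Theorem 4.5 to the orthogonal projection $G$ onto the range of $a^-$. This gives
$$\|a^-\|_1\le\mathbb E\operatorname{tr}a^-=-\langle a,T_\rho G\rangle\le16D^{5/2}2^{-j}.$$
Let $\eta=(1-\rho^2)/(1+\rho^2)\ge1-\rho\ge1/\kappa$. By (2) and interpolation between $L^1$ and $L^2$,
$$\|T_\rho a^-\|_2\le\|a^-\|_1^\eta\|a^-\|_2^{1-\eta}\le16D^{5/2}\gamma.$$
The same bound holds for $b^-$. Since $T_\rho$ preserves positive semidefiniteness,
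$$\widetilde{\mathbb E}\operatorname{tr}(AB)=\langle a^+-a^-,T_\rho(b^+-b^-)\rangle\ge-\langle T_\rho a^-,b^+\rangle-\langle a^+,T_\rho b^-\rangle\ge-32D^3\gamma.\tag{11}$$

Now take any PSD factorization of a nonzero $M$ with entries in $[0,1]$. Compress all factors to the span of the ranges of the $B(z)$. Choose $\bar B$ of maximum determinant in the convex hull of the $B(z)$. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$.

Then $\operatorname{tr}A(y)$ is a convex combination of entries of $M$, so $A\preceq I$. First-order optimality of the determinant gives $\operatorname{tr}B(z)\le D$, so $B\preceq DI$. Apply (11) to $A$ and $B/D$.

**Part (c).** Let $d\le4$ be the rank. Choose rows $y_1,\dots,y_d$ containing a $d\times d$ minor of largest absolute value. By Cramer's rule,
$$M(y,z)=\sum_{i=1}^d\alpha_i(y)M(y_i,z)\qquad\text{with }|\alpha_i|\le1.$$
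Put $h=\lfloor\gamma^{-1/5}\rfloor$. Partition the columns into at most $h^4$ cells, on each of which every $M(y_i,\cdot)$ varies by at most $1/h$. Choose a column $z_c$ in each cell $c$. Then
$$M(y,z)=\sum_cM(y,z_c)\mathbf 1[z\in c]+\sum_{i=1}^d\alpha_i(y)\epsilon_i(z)\qquad\text{with }|\epsilon_i|\le1/h.$$
By (11) with $D=1$, each term of the first sum contributes at least $-32\gamma$. Cauchy–Schwarz and Bessel's inequality give $|\widetilde{\mathbb E}[\alpha_i\epsilon_i]|\le1/h$. Thus $\widetilde{\mathbb E}M\ge-32h^4\gamma-4/h\ge-40\gamma^{1/5}$. ∎

### B.6 Proof of Lemma 4.7

Let $K_0$ be the PSD cone, and choose $w^\circ$ in the relative interior of $\mathcal C$. For $a=0,\dots,s$, let $K_a'$ be the face of $K_a$ that contains $\Lambda_a(w^\circ)$ in its relative interior [22, Theorem 18.2]. Every segment from a point of $\mathcal C$ to $w^\circ$ extends past $w^\circ$ within $\mathcal C$. Hence $\Lambda_a(\mathcal C)\subseteq K'_a$ and $\mathcal C=\bigcap_a\Lambda_a^{-1}(K_a')$.

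The point $w^\circ$ is mapped into the relative interior of every $K_a'$. Under this condition, the normal cone of $\mathcal C$ is the sum of the pullbacks of the normal cones of the $K_a'$ [22, Theorems 23.8 and 23.9].

Let $w_t$ be the point selected for type $t$. The gradient of her objective is normal to $\mathcal C$ at $w_t$. So there are normals $y_a(t)$ to $K'_a$ at $\Lambda_a(w_t)$ such that
$$\mathrm{Loss}(t',t)=\sum_{a=0}^s\langle y_a(t),\Lambda_a(w_t)-\Lambda_a(w_{t'})\rangle.$$
Every summand is nonnegative. For $a\ge1$, it has rank at most $1+3$.

The face $K_0'$ consists of the PSD matrices supported on some subspace. Since it is a cone, $\langle y_0(t),\Lambda_0(w_t)\rangle=0$, and the compression $B(t)$ of $-y_0(t)$ to that subspace is PSD. The summand for $a=0$ is therefore $\operatorname{tr}(\Lambda_0(w_{t'})B(t))$. ∎

### B.7 Proof of Theorem 4.1

Part (a) is Proposition 4.3. For part (b), fix a buyer and the other types. By independence, her type still has law $\mathcal F_{q,H}$. Let $x(t)$ and $u(t)$ be her allocation and utility. Let $\bar u_r$ and $v_ra_r$ be the means of $u(t)$ and $\langle t,x(t)\rangle$ over uniformly random polynomials of level $r$. Then $0\le a_r\le1$, and IR gives $\bar u_1\ge0$.

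Encode each field element by $\ell$ bits. The values of a polynomial then form a word of length $N=q\ell$. At a fixed level, the $k$ lower coefficients are uniform, so any $k$ values are independent and uniform. The word is thus $k$-wise uniform, and $k\ge4\Delta$ for large $q$.

Let $Y$ encode a type $t'$ of level $r$, and let $Z$ encode a type $t$ of level $r+1$. We have
$$\mathrm{Loss}(t',t)=u(t)-u(t')+\langle t',x(t')\rangle-\langle t,x(t')\rangle.\tag{12}$$
Both $\mathrm{Loss}(t',t)$ and $\mathrm{Loss}(t,t')$ are nonnegative. Their sum is $\langle t-t',x(t)-x(t')\rangle\le2v_{r+1}$. Hence every summand in Lemma 4.7 has entries in $[0,2v_{r+1}]$ on these two levels. Proposition 4.6(b) and (c) give
$$\widetilde{\mathbb E}\,\mathrm{Loss}\ge-v_{r+1}(64s^4\gamma+80s\gamma^{1/5}).$$

If $f$ is the polynomial of $t$, then $\langle t,x(t')\rangle=\frac{v_{r+1}}q\sum_\alpha x(t')_{(\alpha,f(\alpha))}$. Each summand depends on only $\ell$ bits of $Z$. Proposition 4.6(a) gives
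$$\widetilde{\mathbb E}\langle t,x(t')\rangle\ge v_{r+1}(a_r-3\ell/\kappa).$$
The other terms in (12) depend on one word each. Consequently,
$$\bar u_{r+1}-\bar u_r\ge(v_{r+1}-v_r)a_r-v_{r+1}\epsilon,\qquad\text{where }\epsilon=3\ell/\kappa+64s^4\gamma+80s\gamma^{1/5}.$$

Let $\pi_r$ be the probability of level $r$. Then $\pi_rv_r=1-v_r/v_{r+1}$ for $r<L$, and $\pi_Lv_L=1$. Summation by parts gives
$$\sum_r\pi_r\bar u_r=\bar u_1+\sum_{r<L}\frac{\bar u_{r+1}-\bar u_r}{v_{r+1}}\ge\sum_{r<L}\pi_rv_ra_r-L\epsilon.$$
Her expected payment is therefore
$$\sum_r\pi_r(v_ra_r-\bar u_r)\le a_L+L\epsilon\le1+L\epsilon.$$
Here $L=q^{0.005}$, $\kappa\ge q^{0.01}$, $s\le\exp(q^{0.01})$ and $\gamma\le2^{-q^{0.02}}$. Thus $L\epsilon=o(1)$. Average over the other types and sum over the buyers. ∎

### B.8 Proof of Corollary 5.1

We use the theorem of Grigoriev [13] and Schoenebeck [23]. There is $\alpha=\alpha(\varepsilon)>0$ such that, for all large $h$, some 3XOR instance on $h$ variables has optimum at most $1/2+\varepsilon$ and admits a function $\mu:\{\pm1\}^h\to\mathbb R$ with
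$$\mathbb E\mu=1,\qquad\mathbb E[\mu\cdot\mathrm{val}]=1,\qquad\mathbb E[\mu g^2]\ge0\ \text{ whenever }\deg g\le\alpha h.$$
Delete the Fourier coefficients of $\mu$ above degree $2\lfloor\alpha h\rfloor$. Testing with $g=\chi_S\pm\chi_{S'}$ bounds the remaining ones by $1$ in absolute value. Hence $|\mu|\le2^h$.

Take $h=\lfloor j/2\rfloor$, and place the instance on the $N$ variables through a uniformly random injection $\iota$. Suppose the matrix in the corollary has PSD rank $D$. After the rescaling in Appendix B.5,
$$1-\varepsilon-\mathrm{val}(z\circ\iota)=\operatorname{tr}(A(z)B(\iota)),\qquad0\preceq A\preceq I,\quad0\preceq B\preceq DI.$$
Since $\mathrm{val}-1/2$ is homogeneous of degree three, for large $N$ we have
$$\mathbb E_{\iota,z}\big[\mu(z\circ\iota)\operatorname{tr}(T_\rho A(z)B(\iota))\big]=1-\varepsilon-\frac{1+\rho^3}2\le-\frac\varepsilon2.\tag{13}$$
By Theorem 4.5, replacing $T_\rho A$ by $\mathbb E_\omega V_\omega^2$ changes the left side by $O(2^hD^42^{-j})=O(D^42^{-h})$.

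Let $V'$ keep those monomials of $V$ that contain at most $\alpha h$ variables from the image of $\iota$. Then $\operatorname{tr}(V'BV')$ is a sum of squares of polynomials of degree at most $\alpha h$ in these variables. Its mean against $\mu$ is therefore nonnegative.

Each monomial is discarded with probability at most $2^h(\Delta/N)^{\alpha h}\le16^{-h}$. With norms averaged over $\omega$ and $\iota$, Parseval's identity gives $\|V-V'\|_2\le4D\cdot4^{-h}$. So replacing $V$ by $V'$ costs at most
$$2^hD\,\|V-V'\|_2(\|V\|_2+\|V'\|_2)\le32D^32^{-h}.$$
The left side of (13) is thus at least $-O(D^42^{-h})$. It follows that $D\ge2^{\Omega(h)}=2^{\Omega(N^{0.03})}$. ∎
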